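\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\band}{\mathcal{I}}
\newcommand{\Hw}{\mathcal{H}_{2,\omega}}
\newcommand{\re}{\operatorname{Re}}

\title{Order Limits for Frequency-limited Model Order Reduction Based on Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency-limited reduction gives up accuracy outside a band in order to save states. This paper asks how many states a small relative error on the band requires. For any square plant without poles or zeros on the band, band singular values $\mu_1\ge\mu_2\ge\cdots$ are defined. No model of order $r$ has peak in-band relative error below $\mu_{r+1}$. If $\mu_{r+1}\le1/2$, some model of order $r$, not necessarily stable, has frequency-limited $\mathcal{H}_2$ relative error at most a constant times $\mu_{r+1}$, and the constant depends on neither order. For scalar plants of large order $n$ whose poles and zeros keep a fixed distance from the band, the required order is then found up to $o(n)$, for tolerances between a small constant and an exponentially small one. It is an explicit integral of the in-band Bode plot, or the value of a linear program if stability alone or minimum phase alone is imposed. Imposing both changes the answer. If the poles and finite zeros of the plant lie in a fixed compact subset of the open left half-plane, the required order is then, up to $o(n)$, independent of the band. Any further saving proportional to $n$ forces a number of right half-plane poles or zeros proportional to $n$.
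\end{abstract}

\section{Introduction}
Models obtained by discretizing partial differential equations, or by interconnecting many components, often have more states than a controller design procedure can handle. Model order reduction (MOR) replaces such a plant,
\[
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad H(s)=C(sI-A)^{-1}B+D,
\]
of order $n$ by a reduced-order model (ROM) $\tilde H$ of order $r$. When a controller designed for $\tilde H$ is connected to $H$, robust stability is governed by the relative error
\[
\Delta_r=\tilde H^{-1}(H-\tilde H)=\tilde H^{-1}H-I,
\]
mainly inside the closed-loop bandwidth. For this reason Zulfiqar, Du, Song, Xiao and Sreeram \cite{Z} minimize the frequency-limited $\mathcal{H}_2$ norm of $\Delta_r$. They derive optimality conditions for stable minimum phase ROMs, and they give an algorithm that does not enforce these two properties. The order $r$ is an input to their theory. The present paper asks how large $r$ has to be, and how the answer depends on the two properties.

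On the whole imaginary axis, questions of this kind are answered by singular values. Hankel singular values bound the best absolute error from both sides \cite{AAK,G84}. Those of the phase function do the same for the relative error \cite{G86,Gr}, and rational frequency weights are treated in \cite{LA}. Lower bounds in the $\mathcal{H}_2$ norm are harder to obtain; see \cite{BCQ} and the recent work \cite{BB} on all-pass functions.

For a limited band, there are versions of balanced truncation \cite{GJ}, of balanced stochastic truncation \cite{Sh}, and of $\mathcal{H}_2$ optimization \cite{PL}. Du and Benner \cite{DB} obtain a priori upper bounds for the in-band absolute error. To our knowledge, no two-sided bound has been given for the best in-band relative error.

The closest results on order thresholds come from approximation theory. Rational approximation with varying weights is studied for positive weights on an interval in \cite{BRS,SS}, and for analytic weights on open plane sets in \cite{PV1,PV2}. Jawecki and Singh \cite{JS} find the exact threshold for uniform all-pass approximation of a pure delay on a band. These results concern uniform convergence. They do not cover a general combination of gain and phase on an interval, and they do not give the cost of confining poles and zeros to a half-plane.

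This paper proves three results. Theorem~\ref{thA} gives a priori bounds for every square plant without poles or zeros on the band, with no stability constraint on the ROM. Theorem~\ref{thB} concerns single-input single-output (SISO) plants whose poles and zeros keep a fixed distance from the band $[-\Omega,\Omega]$. To leading order in $n$, the number of states needed for a small error is
\[
\frac1{2\pi}\int_{-\Omega}^{\Omega}\max\{|\tau(\omega)|,|g(\omega)|\}\,d\omega ,
\]
where $\tau$ is the group delay and $g$ is a finite Hilbert transform of the gain slope. The theorem also gives the number for stable ROMs and for minimum phase ROMs. Theorem~\ref{thC} concerns SISO plants with poles and finite zeros in a fixed compact subset of the open left half-plane. For ROMs that are both stable and minimum phase, the number becomes $\frac1\pi\int_{-\infty}^\infty\max\{\tau,0\}\,d\omega$, whatever the band. For such plants, the class in which the optimality conditions of \cite{Z} are derived gains nothing from frequency limiting, to leading order.

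\section{Preliminaries}
Let $\band=\{j\omega:|\omega|\le\Omega\}$ be the band. All transfer functions are real on the real axis. The degree of a rational matrix is its McMillan degree, with poles at infinity counted. It is unchanged by inversion and by M\"obius changes of variable. A ROM of order $r$ is a proper square rational matrix of degree $r$ whose determinant is not identically zero.

\begin{definition}
Whether or not $\Delta$ is stable, put
\[
\|\Delta\|_{\Hw}^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}\|\Delta(j\omega)\|_F^2\,d\omega,\qquad
\|\Delta\|_{\infty,\omega}=\sup_{|\omega|\le\Omega}\bar\sigma(\Delta(j\omega)).
\]
\end{definition}

\subsection{Problem Formulation}
Four classes of ROMs are considered: all ROMs (all), stable ones (st), minimum phase ones (mp), and those that are both (smp). Minimum phase means that $\tilde H^{-1}$ is proper and stable. For each class $\mathsf X$, the problem is to find
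\[
N_{\mathsf X}(H,\varepsilon)=\min\{\text{order of }\tilde H:\ \tilde H\in\mathsf X,\ \|\Delta_r\|_{\Hw}\le\varepsilon\}.
\]
The feedthrough of the ROM is left free; see Remark~\ref{remD}.

\subsection{Existing Tools}
Let $\D$ be the open unit disc and $\T$ its boundary. The mean of $f$ over $\T$ is $\langle f\rangle$, its Poisson integral at $w\in\D$ is $\langle f\rangle_w$, and $x^+=\max\{x,0\}$. For a matrix function $F$ on $\T$, put $\|F\|_2^2=\langle\|F\|_F^2\rangle$ and $\|F\|_\infty=\operatorname{ess\,sup}\bar\sigma(F)$. Write $F=F_-+F_0+F_+$ according to negative, zero and positive powers of $z$. The Hardy spaces of $\D$ are denoted by $\mathsf H^\kappa$.

\subsubsection{Hankel-norm Approximation}
The Hankel operator $\Gamma_Ff=(Ff)_-$ on $\mathsf H^2$ has norm at most $\|F\|_\infty$. Let $F$ be real rational without poles on $\T$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Gamma_F$. The following facts are in \cite{AAK,G84,ZDG}, up to a bilinear change of variable.
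\begin{enumerate}
\item[(H1)] The rank of $\Gamma_F$ is the number of poles of $F$ in $\D$, with McMillan multiplicity.
\item[(H2)] Some real rational $X$ with at most $r$ poles in $\D$ satisfies $\|F-X\|_\infty=\sigma_{r+1}$.
\item[(H3)] $\|F_-\|_\infty\le2\sum_i\sigma_i$.
\end{enumerate}

\subsubsection{Smirnov's Inequality}
If $f$ is analytic in $\D$, $\re f\ge0$ and $0<\kappa<1$, then $f\in\mathsf H^\kappa$ and \cite{Du}
\begin{equation}\label{smir}
\langle|f|^\kappa\rangle\le|f(0)|^\kappa/\cos(\kappa\pi/2).
\end{equation}

\subsubsection{The Joukowski Map}
The map $s(z)=\frac\Omega2(z-z^{-1})$ takes $\D$ conformally onto the complement of $\band$ in the Riemann sphere, and $s(e^{jt})=j\Omega\sin t$. Put $F^\iota(z)=F(-1/z)$, and call $F$ \emph{symmetric} if $F^\iota=F$. Every function of $s(z)$ is symmetric, and a symmetric function in $\mathsf H^2$ is constant. Moreover,
\begin{equation}\label{conv}
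\|\Delta\circ s\|_2^2=\frac1\pi\int_{-\Omega}^\Omega\frac{\|\Delta(j\omega)\|_F^2}{\sqrt{\Omega^2-\omega^2}}\,d\omega\ge\frac2\Omega\|\Delta\|_{\Hw}^2 .
\end{equation}

\section{Main Results}
We first bound the error at a given order. We then compute the required order for SISO plants, and finally treat stable minimum phase ROMs.

\subsection{Band Singular Values and Error Bounds}
Let $H$ be an $m\times m$ plant of order $n$ such that $H$ and $H^{-1}$ are finite on $\band$. Put $\mathbf H=H\circ s$. Spectral factorization gives a real rational $O$, with $O$ and $O^{-1}$ analytic on $\overline\D$, such that $OO^*=\mathbf H\mathbf H^*$ on $\T$. Then $U=\mathbf H^{-1}O$ is unitary on $\T$.

\begin{definition}
The \emph{band singular values} $\mu_1\ge\mu_2\ge\cdots$ of $H$ are the singular values of $\Gamma_U$.
\end{definition}

They lie in $[0,1]$, and at most $n$ are nonzero. A Hankel-norm approximant of $U$ does not yet give a ROM, because it takes different values on the two sides of $\band$. For the absolute error, Trefethen and Gutknecht \cite{TG} remove such a mismatch additively. The next lemma removes it multiplicatively, which respects the relative error.

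\begin{lemma}\label{sym}
Let $E$ be an $m\times m$ function with real Fourier coefficients and $\|E\|_\infty\le\mu<1/\sqrt2$. There is $T\in\mathsf H^2$ with real coefficients such that $W=T(I+E)$ and $V=TE$ satisfy
\begin{equation}\label{W}
W-I=V_-+V_0+(V_-)^\iota,\qquad \|W-I\|_2^2\le\frac{2m\mu^2}{1-2\mu^2}.
\end{equation}
In particular, $W$ is symmetric.
\end{lemma}
\begin{proof}
The operator $\mathcal SV=(V_-)^\iota-V_+$ maps $L^2$ into $z\mathsf H^2$ and has norm at most $\sqrt2$. Hence $T\mapsto I+\mathcal S(TE)$ is a contraction on $\mathsf H^2$, and it preserves real coefficients. For its fixed point, $W-I=\mathcal SV+V$, which is the first identity. By orthogonality,
\[
\|T\|_2^2=m+\|\mathcal SV\|_2^2\le m+2\mu^2\|T\|_2^2,\qquad
\|W-I\|_2^2\le2\|V\|_2^2\le2\mu^2\|T\|_2^2 .
\]
These two inequalities give the bound.
\end{proof}

\begin{theorem}\label{thA}
Let $H$ be an $m\times m$ plant of order $n$ with $H$ and $H^{-1}$ finite on $\band$. Let $0\le r<n$ and $\mu=\mu_{r+1}$. With infima taken over all ROMs of order at most $r$,
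\begin{align}
\inf\|\Delta_r\|_{\infty,\omega}&\ge\mu,\label{A1}\\
\inf\|\Delta_r\|_{\Hw}&\le\mu\sqrt{\frac{m\Omega}{1-2\mu^2}}&&\text{if }\mu<1/\sqrt2,\label{A2}\\
\inf\|\Delta_r\|_{\infty,\omega}&\le\frac{8n\mu}{1-8n\mu}&&\text{if }8n\mu<1.\label{A3}
\end{align}
\end{theorem}
\begin{proof}
For \eqref{A1}, take a ROM with finite error. Then $G=\tilde H^{-1}=(I+\Delta_r)H^{-1}$ is finite on $\band$ and has degree at most $r$. On $\T$ we have $(\Delta_r\circ s)U=(G\circ s)O-U$. By (H1), the Hankel operator of $(G\circ s)O$ has rank at most $r$. Therefore $\mu\le\|(G\circ s)O-U\|_\infty=\|\Delta_r\|_{\infty,\omega}$.

For the upper bounds, apply (H2) to $U$ and put $E=(X-U)U^*$, so that $\|E\|_\infty=\mu$. Take $T$, $W$, $V$ from Lemma~\ref{sym}, and set $Y=TXO^{-1}$. On $\T$,
\[
Y\mathbf H=TXU^*=T(I+E)=W,
\]
so $Y$ is symmetric. Also $Y$ is meromorphic in $\D$ with at most $r$ poles, since analytic factors do not increase pole multiplicities. Regard $Y$ as a function of $s$, and let $G_1$ be the sum of its principal parts, including the one at infinity. Then $Y-G_1\circ s$ is symmetric and belongs to $\mathsf H^2$, so it is constant. Thus $Y=G\circ s$ for a real rational $G$ of degree at most $r$ that is finite on $\band$. The function $\Delta=GH-I$ satisfies $\Delta\circ s=W-I$. By \eqref{conv} and \eqref{W}, it obeys the bound in \eqref{A2}.

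Next let $x=\|\Delta\|_{\infty,\omega}$, which is finite. Since $V=W(I+E)^{-1}E$, we have $\|V\|_\infty\le(1+x)\mu/(1-\mu)$. By \eqref{W}, $V_-=W_-$, and $W$ has at most $n+r$ poles in $\D$. Hence (H1) and (H3) give $\|V_-\|_\infty\le2(n+r)\|V\|_\infty$. Using \eqref{W} again,
\[
x\le(4n+4r+1)\|V\|_\infty\le(8n-3)(1+x)\frac{\mu}{1-\mu}.
\]
So $\Delta$ obeys the bound in \eqref{A3}.

Finally, there are arbitrarily small $\eta,\eta'>0$ for which $G(s/(1+\eta s))+\eta'I$ is finite and invertible at $s=\infty$. Its inverse is a ROM of order at most $r$. The relative error of this ROM tends to $\Delta$ uniformly on $\band$ as $\eta,\eta'\to0$.
\end{proof}

\begin{remark}
The proof is a procedure: compute $O$, compute $X$, iterate $T\leftarrow I+\mathcal S(TE)$, and read off $\tilde H^{-1}$ from $TXO^{-1}$. The iteration converges from any start with ratio at most $\sqrt2\mu$. No claim is made about its cost for large sparse systems.
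\end{remark}

\subsection{The Critical Order of a SISO Plant}
\subsubsection{Definition and Formula}
Fix $d>0$. Let $\mathcal F_n$ consist of the scalar functions $H$ that are analytic and zero-free on $\{\operatorname{dist}(s,\band)<d\}$ and satisfy $|H'/H|\le2n/d$ there. It contains every nonzero plant of order at most $n$ with no pole or zero within $2d$ of $\band$. It also contains irrational plants such as delays.

For $H\in\mathcal F_n$, the function $\log(H(s(z))/H(0))$ is symmetric and is $O(n)$ on a fixed annulus around $\T$. Splitting its Laurent series gives
\begin{equation}\label{fac}
H(s(z))=c_H\,e^{L_H(z)}e^{L_H(-1/z)},\qquad L_H(0)=0,\quad c_H\in\mathbb R,
\end{equation}
where $L_H$ has real Taylor coefficients. By Montel's theorem there is $R>1$ such that, for any $H_n\in\mathcal F_n$, a subsequence of $L_{H_n}/n$ converges uniformly on $|z|\le R$. Define
\[
Q_H=zL_H',\qquad \phi_H=2\re Q_H .
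\]

The \emph{label} of a point $\lambda$ is the $a\in\overline\D$ with $\lambda=\frac\Omega2(a^{-1}-a)$. For $\lambda\in\band$ we choose $\re a\le0$, and $\infty$ has label $0$. The closed left half-plane is labelled by $K_-=\{a\in\overline\D:\re a\le0\}$. Note that $s(z)-\lambda=-\frac\Omega{2a}(1-az)(1+a/z)$. Hence any nonzero rational $G$ of degree $N$, with zero labels $a_i$ and pole labels $b_i$, has a factorization \eqref{fac} with
\begin{equation}\label{rat}
L_G=\sum_{i=1}^N\log\frac{1-a_iz}{1-b_iz},\qquad
Q_G=\frac12\sum_{i=1}^N\Big(\frac{1+b_iz}{1-b_iz}-\frac{1+a_iz}{1-a_iz}\Big).
\end{equation}
Thus $\phi_G=\sum_i(P_{b_i}-P_{a_i})$, where $P_a(z)=\re\frac{1+az}{1-az}\ge0$.

For a positive measure $\nu$ on $\overline\D$ put $P\nu=\int P_a\,d\nu(a)$, so that $P\nu(0)$ is the mass $\|\nu\|$. Let $K$ be $\overline\D$ or $K_-$. For $\phi$ harmonic near $\overline\D$ with $\phi(\bar z)=\phi(z)$, consider the linear program
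\[
\rho_K(\phi)=\inf\{\|\nu\|:\ \nu\ge0,\ \operatorname{supp}\nu\subset K,\ P\nu\ge\phi\text{ in }\D\}.
\]
The functional $\rho_K$ is positively homogeneous. It is $1$-Lipschitz in the uniform norm, since $0\in K$ and $P_0=1$. The \emph{critical orders} are
\[
\rho_{\rm all}(H)=\rho_{\overline\D}(\phi_H),\qquad\rho_{\rm st}(H)=\rho_{K_-}(\phi_H),\qquad\rho_{\rm mp}(H)=\rho_{K_-}(-\phi_H).
\]
They are $O(n)$ uniformly on $\mathcal F_n$.

\begin{proposition}\label{bode}
Let $\tau(\omega)=-\frac d{d\omega}\arg H(j\omega)$ and
\[
g(\omega)=\frac1{\pi\sqrt{\Omega^2-\omega^2}}\ {\rm p.v.}\!\int_{-\Omega}^\Omega\frac{\sqrt{\Omega^2-\xi^2}}{\omega-\xi}\,\frac d{d\xi}\log|H(j\xi)|\,d\xi .
\]
Then
\[
\rho_{\rm all}(H)=\langle\phi_H^+\rangle=\frac1{2\pi}\int_{-\Omega}^\Omega\max\{|\tau|,|g|\}\,d\omega .
\]
If $\phi_H\le0$ on the right half of $\T$, or equivalently $g\le\tau$ on the band, then $\rho_{\rm st}(H)=\rho_{\rm all}(H)$.
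\end{proposition}
\begin{proof}
If $P\nu\ge\phi$, then $P\nu\ge\phi^+$, and taking circle means gives $\|\nu\|\ge\langle\phi^+\rangle$. The measure $\phi^+dt/2\pi$ on $\T$ attains this value, so $\rho_{\overline\D}(\phi)=\langle\phi^+\rangle$. This measure lies in $K_-$ when $\phi\le0$ on the right half of $\T$.

Let $z=e^{jt}$ with $|t|<\pi/2$, and let $\omega=\Omega\sin t$. Differentiating the argument of \eqref{fac} gives $\phi_H(z)-\phi_H(-\bar z)=-2\tau\Omega\cos t$. The sum $\phi_H(z)+\phi_H(-\bar z)$ is twice the radial derivative of the harmonic extension of $\log|H\circ s|$. This derivative multiplies the Chebyshev polynomial $\mathsf T_k(\omega/\Omega)$ by $k$. So does the map $\log|H|\mapsto g\sqrt{\Omega^2-\omega^2}$, by the classical identity
\[
{\rm p.v.}\int_{-1}^1\frac{\sqrt{1-y^2}\,\mathsf T_k'(y)}{x-y}\,dy=\pi k\,\mathsf T_k(x).
\]
Therefore $\phi_H(z)=(g-\tau)\Omega\cos t$ and $\phi_H(-\bar z)=(g+\tau)\Omega\cos t$. Since $\langle\phi_H\rangle=0$,
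\[
\langle\phi_H^+\rangle=\tfrac12\langle|\phi_H|\rangle=\frac1{4\pi}\int_{-\Omega}^\Omega(|g-\tau|+|g+\tau|)\,d\omega,
\]
which is the stated integral.
\end{proof}

\subsubsection{Necessary Density of Poles}
A small $\Hw$ error allows the phase of the ROM to slip by full turns on a small set of frequencies. The next two lemmas show that this cannot save poles.

\begin{lemma}\label{ld}
Every nonzero rational $F$ of degree at most $N$ satisfies $\int_\band|F'/F|^{1/2}|ds|\le C_\Omega N^{1/2}$. If $F_n$ has degree $O(n)$ and $F_n\to1$ in measure on $\band$, then $F_n'/(nF_n)\to0$ in measure on $\band$.
\end{lemma}
\begin{proof}
Write $F'/F$ as a signed combination of four sums $\sum_i1/(s-\lambda_i)$, each with at most $N$ terms and with all $\lambda_i$ in one closed half-plane. A left half-plane sum has nonnegative real part in the right half-plane, and its modulus at $s=\Omega$ is at most $N/\Omega$. Harmonic measure at that point has density at least $1/(2\pi\Omega)$ on $\band$. So \eqref{smir} bounds this sum, and the others are treated alike.

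For the second claim we may assume $F_n\not\equiv1$, and write
\[
\frac{F_n'}{nF_n}=\frac{F_n'}{n(F_n-1)}\cdot\frac{F_n-1}{F_n}.
\]
The first factor is bounded in $L^{1/2}$, and the second tends to zero in measure.
\end{proof}

The following is an analogue, for poles, of Landau's necessary density condition \cite{La}. The square root in its proof is suggested by \cite{NN}.

\begin{lemma}\label{dens}
Let $H_n$ have factorizations \eqref{fac} with $L_{H_n}/n\to L$ uniformly on $|z|\le R$, and put $\phi=2\re(zL')$. Let $\tilde H_n$ be ROMs of order $O(n)$ with $H_n/\tilde H_n\to1$ in measure on $\band$. Let $\nu_n$ place mass $1/n$ at each pole label of $\tilde H_n$. Then every weak limit point $\nu$ of $(\nu_n)$ satisfies $P\nu\ge\phi$ in $\D$.
\end{lemma}
\begin{proof}
Assume $\nu_n\to\nu$. Replace $e^{L_{H_n}}$ in \eqref{fac} by its Taylor polynomial of degree $Cn$. For a large integer $C$, Cauchy's estimates show that the relative change tends to zero uniformly on $|z|\le\sqrt R$. So we may assume that $F_n=H_n/\tilde H_n$ is rational of degree $O(n)$, while still $\phi_{H_n}/n\to\phi$ uniformly on $\T$. Put
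\[
A_n=\frac{Q_{F_n}}n,\qquad\Lambda_n(z)=\frac{L_{F_n}(z)+L_{F_n}(-z)}n,\qquad S_n=z\Lambda_n'=A_n(z)+A_n(-z).
\]
By \eqref{rat} and \eqref{smir}, $\Lambda_n$ is bounded in $\mathsf H^2$ and $A_n$ is bounded in $\mathsf H^{3/4}$.

\emph{Step 1: the gain.} On $\T$, $\frac1n\log|F_n\circ s|=\re\Lambda_n+c_n$ with constants $c_n$. This tends to zero in measure. Since $\re\Lambda_n$ is bounded in $L^2$, the $c_n$ are bounded and the convergence holds in $L^1$. Taking means gives $c_n\to0$. Hence $\re\Lambda_n\to0$ in $L^1$. As $\Lambda_n(0)=0$, it follows that $S_n\to0$ locally uniformly in $\D$.

\emph{Step 2: the derivative.} On $\T$,
\[
\frac zn\frac d{dz}\log F_n(s(z))=A_n(z)-\overline{A_n(-z)} .
\]
By Lemma~\ref{ld} this tends to zero in measure, and so does its conjugate $2\re A_n-S_n$. Now $2\re A_n=\phi_{H_n}/n-P\nu_n+Z_n$, where $Z_n\ge0$ comes from the zeros of $\tilde H_n$. Therefore, almost everywhere on $\T$,
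\begin{equation}\label{bdry}
-S_n=-\phi+P\nu_n-Z_n+\epsilon_n .
\end{equation}
Here $\epsilon_n\to0$ in measure and $\epsilon_n$ is bounded in $L^{3/4}$, so $\langle|\epsilon_n|^{1/2}\rangle\to0$.

\emph{Step 3: localization.} Let $\psi(\zeta)=\re\sqrt\zeta=((|\zeta|+\re\zeta)/2)^{1/2}$. It is continuous, zero on $(-\infty,0]$, and positive and harmonic elsewhere. Hence it is subharmonic on $\mathbb C$. Also $|\psi(\zeta)-\psi(\zeta')|\le|\zeta-\zeta'|^{1/2}$, and $\psi(x)=\sqrt{x^+}$ for real $x$.

Fix $\gamma>0$ and $w\in\D$. Since $S_n\in\mathsf H^{3/4}$, the subharmonic function $\psi(\gamma-S_n)$ is bounded above by the Poisson integral of its boundary values. By \eqref{bdry}, the Cauchy--Schwarz inequality and Fatou's lemma,
\[
\psi(\gamma-S_n(w))\le\big\langle(|\gamma-\phi|+P\nu_n)^{1/2}\big\rangle_w+o(1)
\le\big(\langle|\gamma-\phi|\rangle_w+P\nu_n(w)\big)^{1/2}+o(1).
\]
By Step 1, the limit of this inequality is $\gamma\le\langle|\gamma-\phi|\rangle_w+P\nu(w)$. For $\zeta\in\T$ with $\phi(\zeta)>0$, take $\gamma=\phi(\zeta)$ and let $w\to\zeta$. This gives $\liminf_{w\to\zeta}P\nu(w)\ge\phi(\zeta)$, which is trivial when $\phi(\zeta)\le0$. The minimum principle for $P\nu-\phi$ finishes the proof.
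\end{proof}

\subsubsection{Sufficiency and the Order Theorem}
The interpolation step in the next lemma follows Pritsker and Varga \cite{PV1}. The integers $k_n$ are needed only in Section~\ref{secsmp}.

\begin{lemma}\label{syn}
Let $L_n$ be analytic on $|z|\le R$ with real coefficients, $L_n(0)=0$ and $L_n/n\to L$ uniformly. Let $k_n\ge0$ be integers with $k_n/n\to k$, and put $\phi=k+2\re(zL')$. Let $K\in\{\overline\D,K_-\}$ and $\delta>0$. Then there is $c>0$ such that, for large $n$, there are real polynomials $p_n$ and $q_n=\prod_{i=1}^{r_n}(1-b_iz)$ with $0\ne b_i\in\operatorname{int}K$ and
\[
r_n\le(\rho_K(\phi)+\delta)n,\qquad\deg p_n\le r_n-k_n,\qquad\max_{\overline\D}\Big|\frac{p_n}{q_ne^{L_n}}-1\Big|\le e^{-cn}.
\]
\end{lemma}
\begin{proof}
Take an admissible measure $\nu_0$ of mass less than $\rho_K(\phi)+\delta/2$. By averaging, assume that it is invariant under conjugation. Let $\nu$ be its image under $a\mapsto\varrho a$, plus mass $\delta/2$ at $0$. For $\varrho<1$ close to $1$,
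\[
P\nu(z)=P\nu_0(\varrho z)+\delta/2\ge\phi(\varrho z)+\delta/2>\phi(z)\qquad(z\in\overline\D).
\]
Choose nonzero $b_i\in\operatorname{int}K$ in conjugate pairs, with $|b_i|\le\varrho$, so that masses $1/n$ at these points converge weakly to $\nu$. Put $\Lambda_n=L_n+\log q_n$. Then $\Lambda_n/n$ converges uniformly near $\overline\D$ to $\Lambda=L+\int\log(1-bz)\,d\nu(b)$. With $\alpha=\|\nu\|-k$,
\[
f:=\alpha-2\re(z\Lambda')=P\nu-\phi>0\quad\text{on }\T,\qquad\langle f\rangle=\alpha .
\]

Let $J(z)=\langle f\log|z-\cdot|\rangle$. Expanding the logarithm gives $J=\re\Lambda$ on $\overline\D$, and $J(z)=\alpha\log|z|+\re\Lambda(1/\bar z)$ outside. So the outward derivative of $J-\re\Lambda$ on $\T$ is $f>0$. Hence $J-\re\Lambda\ge2c>0$ on some circle $|z|=R_1$ with $R_1>1$ close to $1$.

Choose $r_n-k_n+1$ nodes on $\T$ so that masses $1/n$ at the nodes converge to $f\,dt/2\pi$. Let $\pi_n$ be the monic polynomial with these zeros. Then $\frac1n\log|\pi_n|\to J$ locally uniformly in $|z|>1$. The maximum principle on circles shrinking to $\T$ gives $|\pi_ne^{-\Lambda_n}|\le e^{o(n)}$ on $\overline\D$. Let $p_n$ interpolate $e^{\Lambda_n}$ at the nodes. By Hermite's formula, on $\overline\D$,
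\[
\big|1-p_n(z)e^{-\Lambda_n(z)}\big|=\Big|\frac{\pi_n(z)e^{-\Lambda_n(z)}}{2\pi}\oint_{|\zeta|=R_1}\frac{e^{\Lambda_n(\zeta)}\,d\zeta}{\pi_n(\zeta)(\zeta-z)}\Big|\le e^{-2cn+o(n)}.
\]
Replacing the coefficients of $p_n$ by their real parts preserves this bound, since $\Lambda_n$ has real coefficients.
\end{proof}

\begin{theorem}\label{thB}
For every $\delta>0$ there are $\varepsilon_0,c>0$ and $n_0$, depending only on $\delta$, $d$ and $\Omega$, such that
\[
|N_{\mathsf X}(H,\varepsilon)-\rho_{\mathsf X}(H)|\le\delta n,\qquad\mathsf X\in\{{\rm all},{\rm st},{\rm mp}\},
\]
whenever $n\ge n_0$, $H\in\mathcal F_n$ and $e^{-cn}\le\varepsilon\le\varepsilon_0$. The same holds if the error is measured by $\|\cdot\|_{\infty,\omega}$.
\end{theorem}
\begin{proof}
Let $\mathsf X$ be all or st, and let $K$ be the corresponding set. Each bound is proved by contradiction along a sequence $H_n\in\mathcal F_n$ with $n\to\infty$. Passing to a subsequence, $L_{H_n}/n\to L$ on $|z|\le R$. Then $\rho_{\mathsf X}(H_n)/n\to\rho_K(\phi)$, where $\phi=2\re(zL')$.

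If the lower bound fails, there are ROMs in $\mathsf X$ of order less than $\rho_{\mathsf X}(H_n)-\delta n$ whose errors tend to zero, in particular in measure. Lemma~\ref{dens} gives a measure on $K$ with $P\nu\ge\phi$ and $\|\nu\|\le\rho_K(\phi)-\delta$. This is impossible.

If the upper bound fails, there are $c_n\to0$ such that no ROM in $\mathsf X$ of order at most $\rho_{\mathsf X}(H_n)+\delta n$ has error at most $e^{-c_nn}$. Apply Lemma~\ref{syn} with $k_n=0$ and $\delta/2$, and define
\[
\tilde H_n(s(z))=c_{H_n}\frac{p_n(z)p_n(-1/z)}{q_n(z)q_n(-1/z)} .
\]
The numerator and denominator are symmetric Laurent polynomials, hence real polynomials in $s$. The numerator has degree at most $r_n$. The denominator has degree exactly $r_n$, and its roots have labels $b_i$. So $\tilde H_n\in\mathsf X$. By \eqref{fac}, $H_n/\tilde H_n=1+O(e^{-cn})$ uniformly on $\band$, a contradiction.

For the class mp, apply both arguments for st to $1/H_n$. Convergence to $1$ in measure is preserved by inversion. Before inverting the constructed model, add a sufficiently small constant if it vanishes at infinity.
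\end{proof}

Since Lemma~\ref{dens} is a pointwise statement, it also shows that coupling the channels of a decoupled plant does not help.

\begin{corollary}
Let $H=\operatorname{diag}(H_1,\dots,H_m)$ with all $H_i\in\mathcal F_n$, and allow full $m\times m$ ROMs. Then Theorem~\ref{thB} holds for $\mathsf X={\rm all}$ with critical order $\sum_i\rho_{\rm all}(H_i)$, and with constants depending also on $m$.
\end{corollary}
\begin{proof}
Diagonal ROMs give the upper bound. For the lower bound argue along a sequence as above, with $\phi_{H_i}/n\to\phi_i$ and limiting pole measure $\nu$. Since $\tilde H=H(I+\Delta_r)^{-1}$, the principal minor of $\tilde H$ on an index set $S$ equals $(1+o(1))\prod_{i\in S}H_i$ in measure. Its poles are among those of $\tilde H$, with multiplicity. Lemma~\ref{dens} gives $P\nu\ge\sum_{i\in S}\phi_i$ for every $S$. Hence $P\nu\ge\sum_i\phi_i^+$, and $\|\nu\|\ge\sum_i\langle\phi_i^+\rangle$.
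\end{proof}

The constants in Theorem~\ref{thB} come from compactness. For the peak error, which enters the robust stability test, the lower bound can be made explicit for every tolerance below $1$.

\begin{proposition}
Let $H\in\mathcal F_n$, and let a ROM of order $r$ satisfy $\|\Delta_r\|_{\infty,\omega}\le\varepsilon<1$. With $\ell=-\log(1-\varepsilon)$ and $\dot\phi_H=\frac d{dt}\phi_H(e^{jt})$,
\[
r\ge\rho_{\rm all}(H)-\big(\ell\,\|\dot\phi_H\|_2\big)^{1/2}=\rho_{\rm all}(H)-O(\sqrt{\ell n}).
\]
\end{proposition}
\begin{proof}
For $F=H/\tilde H$ we have $|\log F|\le\ell$ on $\band$. By \eqref{fac} and orthogonality, $\|2\operatorname{Im}L_F\|_2\le\ell$. Also $\phi_F=\frac d{dt}(2\operatorname{Im}L_F)$. For $\eta>0$ put $\chi=\min\{1,\phi_H^+/\eta\}$. By \eqref{rat} and integration by parts,
\[
r\ge\langle\chi\phi_{\tilde H}\rangle=\langle\chi\phi_H\rangle-\langle\chi\phi_F\rangle\ge\langle\phi_H^+\rangle-\frac\eta4-\frac{\ell\|\dot\phi_H\|_2}\eta .
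\]
Optimizing over $\eta$ gives the claim.
\end{proof}

\subsection{Stable Minimum Phase ROMs}\label{secsmp}
Fix a compact subset $\mathcal K$ of the open left half-plane. Let $\mathcal M_n$ consist of the nonzero SISO plants of order at most $n$ whose poles and finite zeros lie in $\mathcal K$. Let $d_0$ be the distance from $\mathcal K$ to the imaginary axis. Then $\mathcal M_n\subset\mathcal F_n$ with $d=d_0/2$.

The largest modulus $\beta$ of a label of $H\in\mathcal M_n$ satisfies $\frac\Omega2(\beta^{-1}-\beta)\ge d_0$. Since $P_b-P_a\le4\beta/(1-\beta^2)$ for any two labels,
\begin{equation}\label{narrow}
\rho_{\rm st}(H),\ \rho_{\rm mp}(H)\le\|\phi_H\|_\infty\le2n\Omega/d_0 .
\end{equation}
So with either constraint alone, a narrow band needs only a small fraction of the states. With both constraints the critical order is
\[
\rho_{\rm smp}(H)=\frac1\pi\int_{-\infty}^\infty\tau(\omega)^+\,d\omega ,
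\]
which does not involve $\Omega$.

\begin{theorem}\label{thC}
For every $\delta>0$ there are $\varepsilon_0,c,\theta>0$ and $n_0$, depending only on $\delta$, $\mathcal K$ and $\Omega$, such that the following hold for $n\ge n_0$ and $H\in\mathcal M_n$.
\begin{enumerate}
\item[(i)] Some stable minimum phase ROM of order at most $\rho_{\rm smp}(H)+\delta n$ has error at most $e^{-cn}$ in both norms. If $D\ne0$, then $|\Delta_r|\le e^{-cn}$ on the whole imaginary axis.
\item[(ii)] Every ROM of order at most $\rho_{\rm smp}(H)-\delta n$ with $\|\Delta_r\|_{\Hw}\le\varepsilon_0$ has at least $\theta n$ poles and zeros, counted together, in the open right half-plane.
\end{enumerate}
In particular, $|N_{\rm smp}(H,\varepsilon)-\rho_{\rm smp}(H)|\le\delta n$ for $e^{-cn}\le\varepsilon\le\varepsilon_0$.
\end{theorem}
\begin{proof}
Use the variable $v=(\Omega-s)/(\Omega+s)$. It maps the right half-plane onto $\D$ and $\band$ onto the right half of $\T$. A nonzero rational $G$ of degree $N$, with no pole or zero in the open right half-plane, has the form
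\[
G=G(\Omega)\prod_{i=1}^N\frac{1-a_iv}{1-b_iv}.
\]
Here a zero or pole $\lambda$ is labelled by $(\Omega+\lambda)/(\Omega-\lambda)\in\overline\D$, and $\infty$ by $-1$. So $\hat Q_G=v\frac d{dv}\log G$ has the form \eqref{rat} in the variable $v$.

As before, it suffices to argue along a sequence $H_n\in\mathcal M_n$. Let $k_n$ be the relative degree, and write $H_n=H_n(\Omega)(1+v)^{k_n}e^{L_n(v)}$. The labels of $\mathcal K$ form a compact subset of $\D$. So, along a subsequence, $L_n/n\to L$ uniformly near $\overline\D$ and $k_n/n\to k$. Put $\phi_n=k_n+2\re(vL_n')$ and $\phi=k+2\re(vL')$. Then
\[
2\re\hat Q_{H_n}=\phi_n-k_nP_{-1}.
\]
At $v=e^{jt}\ne-1$ we have $P_{-1}=0$ and $\omega=-\Omega\tan(t/2)$, so $\phi_n=2\tau|d\omega/dt|$. Hence $\rho_{\rm smp}(H_n)=\langle\phi_n^+\rangle$, and $\rho_{\rm smp}(H_n)/n\to\langle\phi^+\rangle=\rho_{\overline\D}(\phi)$.

For (i), apply Lemma~\ref{syn} with $K=\overline\D$ and $\delta/2$, and put
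\[
\tilde H_n=H_n(\Omega)\big(1+(1-e^{-n})v\big)^{k_n}\,p_n(v)/q_n(v).
\]
Its degree is at most $r_n$. The error bound in the lemma shows that $p_n$ has no zero in $\overline\D$, so $\tilde H_n$ is stable and minimum phase. Since $|1+v|\ge\sqrt2$ on $\band$, the relative error is exponentially small there. If $k_n=0$, it is exponentially small on all of $\T$. Uniformity of $c$ follows as in Theorem~\ref{thB}.

Suppose that (ii) fails. Then there are ROMs $\tilde H_n$ of order at most $\rho_{\rm smp}(H_n)-\delta n$, with errors tending to zero and with $o(n)$ poles and zeros in the open right half-plane. Reflect those poles and zeros across the imaginary axis to obtain $G_n$. Then $G_n/\tilde H_n$ has degree $o(n)$. By the two parts of Lemma~\ref{ld},
\[
A_n=(\hat Q_{H_n}-\hat Q_{G_n})/n\to0\quad\text{in measure on the right half of }\T .
\]
By \eqref{smir}, $A_n$ is bounded in $\mathsf H^{1/2}$. We now use the classical Khinchin--Ostrowski argument. For $w\in\D$, $\log|A_n(w)|\le\langle\log|A_n|\rangle_w$. The positive part of this integral is bounded and the negative part diverges. So $A_n(w)\to0$.

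Let $\nu$ be a weak limit point of the measures with mass $1/n$ at each pole label of $G_n$. Then
\[
P\nu\ge\lim 2\re\hat Q_{G_n}/n=\phi-kP_{-1}\quad\text{in }\D,
\]
and so $P\nu\ge(\phi-kP_{-1})^+$. Take means over circles tending to $\T$. Fatou's lemma gives $\|\nu\|\ge\langle\phi^+\rangle$. But the order bound gives $\|\nu\|\le\langle\phi^+\rangle-\delta$, a contradiction.
\end{proof}

\begin{remark}\label{remD}
All lower bounds remain valid if $\tilde D=D$ is imposed, as in \cite{Z}. In the upper bounds for the classes all and st, this can be imposed with $m$ more states, by adding $(D-\tilde D)\eta s/(1+\eta s)$ with small $\eta>0$. In Theorem~\ref{thC}(i) with $D\ne0$, it suffices to rescale the ROM.
\end{remark}

\section{Examples}
The critical orders below are evaluated in closed form; no simulations are reported. One observation is used repeatedly. If $\phi$ attains a nonnegative maximum over $\T$ at $z=1$, then $\rho_{K_-}(\phi)=\phi(1)$. Indeed, mass $\phi(1)$ at $0$ is admissible, and $P_a(x)\le1$ for $a\in K_-$ and $0\le x<1$.

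\subsection{Example 1: A Delay}
For $H=e^{-\vartheta s}$ with $\vartheta>0$, we have $\phi_H=-\Omega\vartheta\re z$. Hence
\[
\rho_{\rm all}=\rho_{\rm st}=\Omega\vartheta/\pi,\qquad\rho_{\rm mp}=\Omega\vartheta .
\]
The first value agrees with the threshold of \cite{JS} for uniform all-pass approximation. Theorem~\ref{thB} shows that, as $\vartheta\to\infty$, it is also the threshold for arbitrary ROMs in the $\Hw$ norm. Any fixed percentage of extra states gives an exponentially small error. A minimum phase model needs $\pi$ times as many states.

\subsection{Example 2: A Chain of First-order Lags}
Let $H=(s+\sigma)^{-n}$ with $\sigma>0$, and put $\beta(\sigma)=(\sqrt{\sigma^2+\Omega^2}-\sigma)/\Omega$. Then
\[
\phi_H=n(P_{-\beta}-1)=-2n\frac d{dt}\arg(1+\beta e^{jt}),
\]
which is positive exactly where $\cos t<-\beta$. The argument ranges over $[-\arcsin\beta,\arcsin\beta]$, and $\tau>0$ everywhere. Therefore
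\[
\rho_{\rm all}=\rho_{\rm st}=\frac{2n}\pi\arcsin\beta,\qquad\rho_{\rm mp}=\frac{2n\beta}{1+\beta},\qquad\rho_{\rm smp}=n .
\]
Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Limiting fraction of the states of $(s+\sigma)^{-n}$ that must be kept}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\Omega/\sigma$ & Unconstrained or stable & Minimum phase & Both\\ \hline
0.1 & 0.032 & 0.095 & 1\\ \hline
1 & 0.272 & 0.586 & 1\\ \hline
10 & 0.720 & 0.950 & 1\\ \hline
\end{tabular}
\end{table}

\subsection{Example 3: A Plant with Invertible Feedthrough}
Let $H=((s+\sigma_2)/(s+\sigma_1))^n$ with $0<\sigma_1<\sigma_2$, and put $\beta_i=\beta(\sigma_i)$. Then $\phi_H=n(P_{-\beta_1}-P_{-\beta_2})$ is positive only on the left half of $\T$. An automorphism of $\D$ reduces $\langle\phi_H^+\rangle$ to Example 2. The largest phase lag of one section is $\arcsin\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}$. Hence
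\[
\rho_{\rm all}=\rho_{\rm st}=\frac{2n}\pi\arcsin\frac{\beta_1-\beta_2}{1-\beta_1\beta_2},\qquad
\rho_{\rm smp}=\frac{2n}\pi\arcsin\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}.
\]
The first value tends to $0$ as $\Omega\to0$ and to the second as $\Omega\to\infty$.

\section{Conclusion}
For square plants without poles or zeros on the band, the band singular values bound the peak in-band relative error from below. When they are small, they also bound the best unconstrained error from above in both norms. For SISO plants with poles and zeros at a fixed distance from the band, the required order is determined to leading order by the in-band Bode plot. For plants in $\mathcal M_n$, stability alone and minimum phase alone both allow the saving \eqref{narrow}, but together they remove the benefit of the band to leading order. An algorithm that is to obtain this benefit, such as that of \cite{Z}, must therefore be allowed to leave the stable minimum phase class.

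Theorems~\ref{thB} and \ref{thC} are asymptotic in $n$ for a fixed band, and their constants are not explicit. Critical orders for general multivariable plants, and a counterpart of \eqref{A2} for stable ROMs, are not obtained here.

\end{document}
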